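\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{algorithm}[theorem]{Algorithm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\ball}{\mathbb{B}}
\newcommand{\inner}[2]{\langle{#1},{#2}\rangle}
\newcommand{\app}{\rightsquigarrow}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\core}{core}
\DeclareMathOperator{\ex}{ex}

\title{Generating the whole Pareto frontier with convergent trajectories
of one self-concordant barrier}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent We study the multiobjective barrier method (MBM) on the
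epigraph form of a convex problem with a compact feasible set and a
Slater point. We prove that every such problem has a single
self-concordant barrier for which MBM converges with every auxiliary
function $\Phi_\omega(u)=\max_i\{u_i+\omega_i\}$, and that the limits
attain all Pareto optimal values. Neither smoothness nor uniqueness of
solutions is assumed. With $n$ variables and $m$ objectives, a barrier
parameter $c_m(n2^r)^c$, where $c$ is an absolute constant, suffices for
all $\omega$ whose solution sets have dimension at most $r$. Exponential
growth in $r$ is necessary. For two objectives it remains necessary even
if an arbitrary convex auxiliary function may be chosen for each point of
the frontier. The barrier comes from an existence proof, and we do not
claim that it can be evaluated efficiently.\\

\noindent\textbf{Keywords:} Barrier methods, central path, multiobjective
optimization, Pareto frontier, self-concordance.
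\end{abstract}

\section{Introduction}

A multicriteria problem usually has a continuum of optimal values. A
common way to explore them is to run one procedure many times, varying a
parameter. One would like every run to converge, and every Pareto optimal
value to be the outcome of some run.

Fukuda, Gra\~na Drummond and Raupp~\cite{FGR} introduced the
\emph{multiobjective barrier method} (MBM), which minimizes
$\Phi(f+\tau B)$ for a monotonic auxiliary function $\Phi$, a barrier $B$
and parameters $\tau\downarrow0$. They showed that accumulation points
are optimal. Their results on convergence of the whole sequence assume a
strict minimizer of $\Phi\circ f$. They recovered the frontier of a
one-dimensional example with the functions
$\Phi_\omega(u)=\max_i\{u_i+\omega_i\}$, and asked when a family of
auxiliary functions lets MBM generate the whole frontier.

The minimizers of the functions $\Phi_\omega\circ f$ are known to cover
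the frontier~\cite{PS}. The difficulty is whether the method converges
when these minimizers are not unique. For one convex objective, the
logarithmic central path converges under strict
complementarity~\cite{McL} or analyticity~\cite{MZ}. It may fail to
converge for infinitely differentiable data~\cite{GGK}, and there is also
a counterexample with a Legendre function that is continuous on a
square~\cite{BP}. In these results the barrier is given. We ask instead
whether it can be chosen, once for the whole frontier, so that all runs
converge. We require it to be self-concordant with a finite parameter
$\nu$, since this is the property behind the complexity theory of
path-following methods~\cite{NN}.

In this work, we answer this question for convex problems with a compact
feasible set and a Slater point, written in epigraph form. Such a barrier
always exists (Theorem~\ref{thm:main}). With it, MBM converges for every
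$\omega$ and every sequence $\tau_k\downarrow0$, and the limits attain
all Pareto optimal values. For a fixed number $m\ge2$ of objectives, the
smallest parameter with this property is $2^{\Theta(n)}$ in the worst
case. It is polynomial in $n$ if we only consider those $\omega$ whose
solution sets have dimension $O(\log n)$. For two objectives, the
exponential lower bound holds for all convex auxiliary functions and for
barriers with different components (Theorem~\ref{thm:lower}).

The proofs use several classical tools. The construction proceeds by
induction over the faces of the upper image, using Macbeath
regions~\cite{Mac}, Hausdorff's extension formula~\cite{Hau} and
Michael's selection theorem~\cite{Mic}. The lower bound starts from the
fact that the central paths of all self-concordant barriers stay well
inside the sublevel sets. The same principle underlies the
barrier-independent iteration bounds in~\cite{AGV,ZLY}. To treat
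arbitrary convex auxiliary functions, we adapt a planar separation idea
from the theory of boundary functions~\cite{Kac}.

The paper is organized as follows. Section~\ref{sec:prob} states the
problem and the facts on barriers that we use. Section~\ref{sec:met}
recalls MBM. In Section~\ref{sec:conv} we construct the barrier and prove
convergence. Section~\ref{sec:low} contains the lower bound, and
Section~\ref{sec:final} discusses the scope of the results.

\section{The convex multicriteria problem and its barriers}
\label{sec:prob}

We write $|\cdot|$ for the Euclidean norm, $\ball^d$ for the closed unit
ball of $\R^d$, and $e=(1,\dots,1)^\top$. Inequalities between vectors
are componentwise. Convergence of compact sets is in the Hausdorff
metric, and $\ex(X,X'):=\sup_{x\in X}\operatorname{dist}(x,X')$. The
letter $c$ denotes absolute constants and $c_m$ denotes constants that
depend only on $m$. Both may change from line to line.

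Let $f\colon\R^n\to\R^m$ and $g$ have finitely many convex real-valued
components. We consider
\begin{equation}\label{eq:prob}
  \mbox{minimize } f(x)\quad\mbox{subject to}\quad
  x\in D:=\{x\in\R^n: g(x)\le0\},
\end{equation}
and we always assume that $D$ is compact and that $g(x)<0$ for some $x$.
A point $x^*\in D$ is \emph{weak Pareto optimal} if no $x\in D$ has
$f(x)<f(x^*)$. It is \emph{Pareto optimal} if no $x\in D$ has
$f(x)\le f(x^*)$ and $f(x)\ne f(x^*)$. Define
\[
  K:=\{(x,y):x\in D,\ f(x)\le y\},\qquad U:=f(D)+\R^m_+,
\]
\[
  S(y):=\{x\in D:f(x)\le y\}\qquad(y\in U).
\]
The \emph{epigraph form} of~\eqref{eq:prob} is to minimize $y$ over
$(x,y)\in K$. The sets $K$ and $U$ are closed and convex, have nonempty
interior and contain no line. The map $S$ is increasing, has closed graph
and nonempty compact convex values, and satisfies
\begin{equation}\label{eq:S}
  (1-s)S(y)+sS(y')\subset S((1-s)y+sy'),\qquad 0\le s\le1.
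\end{equation}
Hence $S$ is continuous on every relatively open convex subset of $U$.
Also, $\dim S(y)=n$ for $y\in\inte U$.

\begin{definition}
Let $Y$ be a closed convex set with nonempty interior that contains no
line, and let $\nu\ge1$. A \emph{$\nu$-self-concordant barrier} for $Y$
is a convex $C^3$ function $b\colon\inte Y\to\R$ which tends to $+\infty$
at each boundary point and satisfies
\[
  |D^3b(p)[h,h,h]|\le2\|h\|_p^3,\qquad |Db(p)[h]|\le\sqrt\nu\,\|h\|_p,
\]
where $\|h\|_p^2:=D^2b(p)[h,h]$.
\end{definition}

We use the following facts from~\cite[Sections~4.1 and~4.2]{Nes}, valid
for $p\in\inte Y$ and $q\in Y$.
\begin{itemize}
\item[(B1)] $\|\cdot\|_p$ is a norm, and its closed unit ball $E(p)$
  satisfies $p+E(p)\subset Y$. If $\|h\|_p=s<1$, then
  $(1-s)\|\cdot\|_p\le\|\cdot\|_{p+h}\le(1-s)^{-1}\|\cdot\|_p$.
\item[(B2)] $Db(p)[q-p]\le\nu$.
\item[(B3)] If $Db(p)[q-p]\ge0$, then $\|q-p\|_p\le\nu+2\sqrt\nu$.
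\end{itemize}
Integrating (B2) along rays shows that $b(p)+\nu\log(1+|p|)$ is bounded
below. By (B3), $Db(p)[h]<0$ for each nonzero recession direction $h$ of
$Y$. By (B1) and (B3), the \emph{Macbeath region}
$M_Y(p):=\{h:p\pm h\in Y\}$ satisfies
\begin{equation}\label{eq:EM}
  E(p)\subset M_Y(p)\subset3\nu E(p).
\end{equation}

\subsection{The universal barrier}

For $Y\subset\R^d$ as above, let
$\varphi_Y(p):=\log\operatorname{vol}((Y-p)^\circ)$, where $\circ$
denotes the polar set. This is the universal barrier of~\cite{NN}, and it
is $d$-self-concordant~\cite{LY}. It also satisfies
\begin{equation}\label{eq:high}
  |D^l\varphi_Y(p)[h_1,\dots,h_l]|\le a_l\|h_1\|_p\cdots\|h_l\|_p,
  \qquad l\ge2,
\end{equation}
where $a_l$ depends only on $l$. Indeed, up to an additive constant,
$\varphi_Y(p)$ is the logarithm of the integral of
$\exp(-\inner{(p,1)}{\cdot})$ over the dual of the cone generated by
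$Y\times\{1\}$; see~\cite{Gul}. So, as in~\cite{BE}, its derivatives in a
fixed direction are the cumulants of a log-concave random variable. The
$l$-th cumulant of such a variable is bounded by a constant times the
$l$-th power of its standard deviation. Polarization
gives~\eqref{eq:high}.

\section{The barrier method and its trajectories}
\label{sec:met}

An \emph{auxiliary function} is a continuous $\Phi\colon\R^m\to\R$ such
that $u<v$ implies $\Phi(u)<\Phi(v)$. We apply the method of~\cite{FGR}
to the epigraph form. Since $K$ is unbounded, we do not require barriers
to be nonnegative.

\begin{algorithm}[MBM]
Choose an auxiliary function $\Phi$, a vector $B=(B_1,\dots,B_m)^\top$ of
barriers for $K$, and positive numbers $\tau_k\downarrow0$. For each $k$,
compute $(x^k,y^k)=p(\tau_k)$, where
\[
  p(\tau)=(x(\tau),y(\tau))\in
  \argmin_{(x,y)\in\inte K}\Phi\big(y+\tau B(x,y)\big).
\]
\end{algorithm}

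We call $\tau\mapsto p(\tau)$ a \emph{trajectory} if it is defined for
all small $\tau>0$. For $\omega\in\R^m$, let
\[
  \Phi_\omega(u):=\max_i\{u_i+\omega_i\},\qquad
  y_\omega:=\Big(\min_{x\in D}\Phi_\omega(f(x))\Big)e-\omega.
\]
Then $y_\omega\in\partial U$, and $S(y_\omega)$ is the set of minimizers
of $\Phi_\omega\circ f$ on $D$. All its points are weak Pareto optimal.
If $y^*$ is a Pareto optimal value and $\omega=-y^*$, then $y_\omega=y^*$
and $f=y^*$ on $S(y^*)$.

\begin{lemma}\label{lem:line}
Let $\Phi=\Phi_\omega$ and $B=\hat Be$, where $\hat B$ is a
$\nu$-self-concordant barrier for $K$. For each $\tau>0$, the point
$p(\tau)$ exists and is unique. Moreover, $y(\tau)=y_\omega+t(\tau)e$
with $0<t(\tau)\le\nu\tau$, and
\begin{equation}\label{eq:line}
  \tau D\hat B(p(\tau))[q-p(\tau)]=t(\tau)\quad\mbox{for all }
  q\in S(y_\omega)\times\{y_\omega\}.
\end{equation}
\end{lemma}

\begin{proof}
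The objective is $\Phi_\omega(y)+\tau\hat B(x,y)$. It is strictly convex
and tends to $+\infty$ at the boundary and at infinity, so it has a
unique minimizer. There, all the numbers $y_i+\omega_i$ are equal.
Otherwise, increasing a smaller one would decrease $\hat B$ without
changing $\Phi_\omega$. Thus $y(\tau)=y_\omega+t(\tau)e$, and $t(\tau)>0$
because $y(\tau)\in\inte U$. Differentiating along the line through
$p(\tau)$ and $q$ gives~\eqref{eq:line}. Now (B2) gives
$t(\tau)\le\nu\tau$.
\end{proof}

Let us comment on how this lemma guides the construction.
\begin{enumerate}
\item If $z(y)$ denotes the minimizer of $\hat B(\cdot,y)$, then
  $x(\tau)=z(y_\omega+t(\tau)e)$. We therefore first construct a map $z$
  with limits along these rays, and then a barrier that produces it.
\item Self-concordance requires $z(y)$ to lie well inside $S(y)$ and to
  be smooth at the scale of $M_U(y)$. We obtain smoothness by averaging
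  over ellipsoids of that size.
\item Near a flat part of $\partial U$, these ellipsoids do not shrink to
  a point. So we need the ellipsoids themselves to converge, on all faces
  of $U$ at once. This is the main step of the proof.
\end{enumerate}

\section{Convergence analysis}
\label{sec:conv}

\subsection{Ellipsoids that converge on every face}

For $y\in U$, including boundary points, put $M(y):=M_U(y)$,
$d(y):=\dim M(y)$ and
\[
  N_\ell(y):=U\cap(y+\ell M(y)),\qquad\ell=1,2,\dots
\]
The union $F(y)$ of the sets $N_\ell(y)$ is the face of $U$ that has $y$
in its relative interior. Since $U$ is closed and contains no line,
$y_j\to y$ implies
\begin{equation}\label{eq:usc}
  \ex(M(y_j),M(y))\to0,\qquad\ex(N_\ell(y_j),N_\ell(y))\to0.
\end{equation}
By convexity, if $\eta\in y+\theta M(y)$ with $0\le\theta<1$, then
\begin{equation}\label{eq:MM}
  (1-\theta)M(y)\subset M(\eta)\subset(1+\theta)M(y).
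\end{equation}

Let $\|\cdot\|_y$ and $E(y)$ refer to the universal barrier of $F(y)$ in
its affine hull, with $E(y)=\{0\}$ if $d(y)=0$. Then
$E(y)\subset M(y)\subset3mE(y)$. A \emph{frame} at $y$ is a linear map
$A\colon\R^{d(y)}\to\R^m$ with $A\ball^{d(y)}=E(y)$.

\begin{definition}
A field $\Sigma$ of symmetric $m\times m$ matrices, defined on a union of
relatively open faces of $U$, is \emph{regular} with constants
$b_0,b_1,\dots$ if the following holds. For each $y$ in its domain and
each frame $A$ at $y$, we have $\Sigma(y+A\xi)=AQ(\xi)A^\top$ near
$\xi=0$, where $Q$ is $C^\infty$,
\[
  b_0^{-1}I\preceq Q(0)\preceq b_0I,\qquad
  \|D^lQ(0)\|\le b_l\quad(l\ge1).
\]
At an extreme point this means $\Sigma(y)=0$.
\end{definition}

Thus $\Sigma(y)$ has rank $d(y)$, and the ellipsoid
$\Sigma(y)^{1/2}\ball^m$ is comparable to $M(y)$. By~\eqref{eq:high}, the
field $y\mapsto AA^\top$ of inverse Hessians is regular.

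Fix a smooth radial probability density $\rho_d$ supported in
$\inte\ball^d$. Let $\Sigma$ be regular on a face of dimension $d\ge1$,
and identify the affine hull of this face isometrically with $\R^d$. For
$0<\kappa\le1$, the kernel
\[
  w(y,y'):=\kappa^{-d}\det\Sigma(y)^{-1/2}\,
  \rho_d\big(\kappa^{-1}\Sigma(y)^{-1/2}(y'-y)\big)
\]
is a probability density in $y'$ with mean $y$. Differentiating in the
coordinates of a frame gives
\begin{equation}\label{eq:kernel}
  \int|D_y^lw(y,y')[v,\dots,v]|\,dy'\le b_l'\,\kappa^{-l}\|v\|_y^l,
\end{equation}
where $b_l'$ depends only on $m$, $l$ and the regularity constants.

Given an integer $L\ge1$, we write $y_j\app_Ly$ if $y_j\to y$ and, for
every $\ell$, each point of $N_\ell(y)$ is the limit of a sequence of
points of $N_{L\ell}(y_j)$. By~\eqref{eq:MM}, a sequence that converges
within one relatively open face satisfies $y_j\app_2y$.

\begin{lemma}\label{lem:app}
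Suppose that $y_j\app_Ly$.
\begin{itemize}
\item[(a)] Every subsequential limit of $M(y_j)$ lies between
  $L^{-1}M(y)$ and $M(y)$. In particular, $d(y)\le d(y_j)$ for large $j$.
\item[(b)] If $\eta_j\in y_j+\frac34M(y_j)$ and $\eta_j\to\eta$, then
  $\eta_j\app_{16L}\eta$ and $d(\eta)=d(y)$.
\item[(c)] If $d(y_j)=d(y)$ for all $j$, then $E(y_j)\to E(y)$ and
  $N_\ell(y_j)\to N_\ell(y)$ for each $\ell$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Use~\eqref{eq:usc} and $N_1(y)=y+M(y)$.

(b) By~\eqref{eq:usc}, $\eta\in y+\frac34M(y)$. Then~\eqref{eq:MM} gives
$d(\eta)=d(y)$, $N_\ell(\eta)\subset N_{3\ell}(y)$ and
$N_{3L\ell}(y_j)\subset N_{16L\ell}(\eta_j)$.

(c) Let $d=d(y)\ge1$, the case $d=0$ being trivial. By (a), the span of
$M(y_j)$ converges to the span $V$ of $M(y)$. Choose rotations $O_j\to I$
that map the former onto the latter. The convex sets
$F_j:=O_j(F(y_j)-y_j)\subset V$ converge to $F_0:=F(y)-y=(U-y)\cap V$ in
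the Painlev\'e--Kuratowski sense. One inclusion holds because $U$ is
closed, and the other follows from the definition of $\app_L$.

The origin is interior to $F_0$ in $V$. Hence the bounded sets
$F_j\cap\ell(F_j\cap-F_j)$ converge to the corresponding set for $F_0$,
which is the claim on $N_\ell$. Also, the polars $F_j^\circ$ in $V$
converge to $F_0^\circ$, which is compact with nonempty interior. Since
\[
  \varphi_{F_j}(v)=\log\int_{F_j^\circ}(1-\inner av)^{-d-1}\,da,
\]
the Hessians at $v=0$ converge.
\end{proof}

\begin{proposition}\label{prop:field}
For every $L$ there is a regular field $\Sigma$ on $U$, with constants
depending only on $m$ and $L$, such that $\Sigma(y_j)\to\Sigma(y)$
whenever $y_j\app_Ly$.
\end{proposition}

\begin{proof}
We prove the statement on $U_d:=\{y\in U:d(y)\le d\}$, for all $L$, by
induction on $d$. The set $U_0$ of extreme points is nonempty, and there
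we take $\Sigma=0$. Let $d\ge1$ and let $\Sigma$ be the field on
$U_{d-1}$ given by the induction hypothesis for $16L$. We extend it to
$U_d$ in four steps.

\smallskip\noindent\emph{Step 1: an extension that need not be regular.}
For $d(y)=d$ and $a\in U_{d-1}$, put
\[
  \varepsilon(y,a):=|y-a|+\sum_{\ell\ge1}2^{-\ell}
  \min\{1,\ex(N_\ell(y),N_\ell(a))\},\qquad
  \varepsilon(y):=\inf_{a\in U_{d-1}}\varepsilon(y,a).
\]
We have $\varepsilon(y)>0$, because $N_1(y)$ contains a $d$-dimensional
disc and $N_1(a)$ has smaller dimension. For a fixed vector $v$, extend
the nonnegative function $\chi(a):=v^\top\Sigma(a)v$ by
\[
  \chi(y):=\inf_{a\in U_{d-1}}
  \Big\{\chi(a)+\frac{\varepsilon(y,a)}{\varepsilon(y)}-1\Big\}.
\]
We claim that $\chi(y_j)\to\chi(y)$ if $d(y_j)=d$ and $y_j\app_{16L}y$.

If $d(y)=d$, then $\varepsilon(y_j,\cdot)\to\varepsilon(y,\cdot)$
uniformly, by Lemma~\ref{lem:app}(c). So the quotients in the formula for
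$\chi(y_j)$ are $1+o(1)$ times those for $\chi(y)$, uniformly in $a$. As
$\chi\ge0$, the claim follows.

If $d(y)<d$, then $\varepsilon(y_j)\le\varepsilon(y_j,y)\to0$
by~\eqref{eq:usc}. Every sequence $a_j\in U_{d-1}$ with
$\varepsilon(y_j,a_j)\to0$ satisfies $a_j\app_{16L}y$, and therefore
$\chi(a_j)\to\chi(y)$. Taking $a_j$ with
$\varepsilon(y_j,a_j)/\varepsilon(y_j)\to1$ gives
$\limsup\chi(y_j)\le\chi(y)$. Now let $a_j$ attain the infimum for
$\chi(y_j)$ up to $1/j$. The corresponding quotients are bounded, so
$\varepsilon(y_j,a_j)\to0$ and
$\chi(y_j)\ge\chi(a_j)-1/j\to\chi(y)$. This proves the claim.

Apply this to the coordinate vectors and their pairwise sums, and
polarize. We obtain a symmetric matrix field $T$ on $U_d$, equal to
$\Sigma$ on $U_{d-1}$, with
\begin{equation}\label{eq:T}
  T(y_j)\to T(y)\quad\mbox{whenever $d(y_j)=d$ and }y_j\app_{16L}y.
\end{equation}
In particular, $T$ is continuous on each relatively open face of
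dimension $d$.

\smallskip\noindent\emph{Step 2: regular local models.}
Let $\mathcal Q$ be the set of $C^\infty$ maps $Q$ from $\frac12\ball^d$
to the symmetric $d\times d$ matrices such that
$\bar b_0^{-1}I\preceq Q\preceq\bar b_0I$ and $\|D^lQ\|\le\bar b_l$ for
$l\ge1$. We choose the constants $\bar b_l$ so that the following holds.
\begin{itemize}
\item[$(*)$] If $a\in U_{d-1}$ and $A\colon\R^d\to\R^m$ is linear with
  $(48mL)^{-1}M(a)\subset A\ball^d\subset M(a)$, then some
  $Q^*\in\mathcal Q$ satisfies $AQ^*(\xi)A^\top=\Sigma(a+A\xi)$ on
  $\frac12\ball^d$.
\end{itemize}
To see that this is possible, use the pseudoinverse $A^+$ and set
\[
  Q^*(\xi):=A^+\Sigma(a+A\xi)(A^+)^\top+I-A^+A.
\]
By~\eqref{eq:MM}, $A\ball^d$ is comparable to $E(a+A\xi)$ for
$|\xi|\le\frac12$, with factors that depend only on $m$ and $L$. The
regularity of $\Sigma$ then bounds $Q^*$, its inverse and its derivatives
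by constants that depend only on $m$, $L$ and the order.

The set $\mathcal Q$ is convex, compact under uniform convergence, and
invariant under orthogonal changes of coordinates. For $d(y')=d$ and a
frame $A$ at $y'$, let $Q$ minimize
\begin{equation}\label{eq:LS}
  \int_{\frac12\ball^d}
  \big\|AQ(\xi)A^\top-T(y'+A\xi)\big\|_{\rm Frob}^2\,d\xi
\end{equation}
over $\mathcal Q$. The minimizer is unique because $A$ is injective.
Define $\Sigma_{y'}(y'+A\xi):=AQ(\xi)A^\top$. This field on
$y'+\frac12E(y')$ does not depend on the frame. By (B1), if
$y'\in y+\frac18E(y)$, then $y\in y'+\frac17E(y')$, so $\Sigma_{y'}(y)$
is defined.

\smallskip\noindent\emph{Step 3: limits of the models.}
Let $y_j\app_Ly$ with $d(y_j)=d$, and let $y_j'\in y_j+\frac18E(y_j)$
converge to $y'$. We claim that
\begin{equation}\label{eq:models}
  \Sigma_{y_j'}(y_j)\to
  \begin{cases}\Sigma_{y'}(y)&\mbox{if }d(y)=d,\\
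  \Sigma(y)&\mbox{if }d(y)<d.\end{cases}
\end{equation}
Let $A_j$ be frames at $y_j'$, let $Q_j$ be the minimizers
of~\eqref{eq:LS}, and write $y_j=y_j'+A_j\xi_j$. It suffices to consider
subsequences along which $A_j\to A$, $Q_j\to Q$ uniformly, and $\xi_j$
converges. By~\eqref{eq:MM},
$y_j'+\frac12E(y_j')\subset y_j+\frac34M(y_j)$. Hence
Lemma~\ref{lem:app}(b) and~\eqref{eq:T} show that
$T(y_j'+A_j\xi)\to T(y'+A\xi)$ uniformly on $\frac12\ball^d$. It follows
that $Q$ minimizes~\eqref{eq:LS} for the limit data $y'$ and $A$.

If $d(y)=d$, then $A$ is a frame at $y'$ by Lemma~\ref{lem:app}(c), and
\eqref{eq:models} follows from uniqueness. If $d(y)<d$, then
$y_j'\app_{16L}y'$ and Lemma~\ref{lem:app}(a) show that $(*)$ applies
with $a=y'$. So the minimum of~\eqref{eq:LS} is zero, that is,
$AQ(\xi)A^\top=\Sigma(y'+A\xi)$ on $\frac12\ball^d$. Evaluating at
$\lim\xi_j$ gives~\eqref{eq:models}.

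\smallskip\noindent\emph{Step 4: averaging.}
For $d(y)=d$ and a frame $A$ at $y$, define
\[
  \Sigma(y):=\int\Sigma_{y+A\xi/8}(y)\,\rho_d(\xi)\,d\xi.
\]
The integrand is continuous, by~\eqref{eq:models} with $y_j=y$. We can
also write $\Sigma(y)=\int\Sigma_{y'}(y)w(y,y')\,dy'$, where $w$ is the
kernel of the inverse Hessian field with $\kappa=\frac18$.
Differentiate under the integral and use (B1), \eqref{eq:kernel} and the
bounds that define $\mathcal Q$. This shows that $\Sigma$ is regular,
with constants that depend only on $m$ and $L$.

Finally, let $y_j\app_Ly$ in $U_d$. Subsequences in $U_{d-1}$ are covered
by the induction hypothesis. Along a subsequence with $d(y_j)=d$ and
convergent frames, \eqref{eq:models} and dominated convergence give
$\Sigma(y_j)\to\Sigma(y)$. Here we use again that the limit of the frames
is a frame at $y$ when $d(y)=d$.
\end{proof}

\subsection{Well-centered points of convex sets}

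For a nonempty compact convex set $X\subset\R^n$ and $0<\delta\le1$, let
\[
  \core_\delta X:=\bigcap_{x\in X}\big(\delta x+(1-\delta)X\big).
\]
This set is compact and convex, and it decreases as $\delta$ grows. By
the Minkowski--Radon theorem~\cite{BF}, it contains the centroid of $X$
when $\delta\le1/(\dim X+1)$.

Fix an integer $0\le r\le n$. Let $\mathcal X$ be the metric space of
nonempty compact convex sets whose dimension is at most $r$ or equal to
$n$. Put $\mu_i:=2^{-i}$ for $i\le r$, and $\mu_n:=2^{-r}/(n+1)$ if
$r<n$. For admissible dimensions $i\le i'$, we have
\begin{equation}\label{eq:mu}
  \mu_{i'}\le\mu_i/(i'-i+1).
\end{equation}
For $0<\gamma<1$, let $\mathcal C_\gamma(X)$ be the closure of the union
of the sets $\core_\delta X$ with $\delta>\gamma\mu_{\dim X}$. It is
nonempty and convex, and it is contained in
$\core_{\gamma\mu_{\dim X}}X$.

\begin{lemma}\label{lem:core}
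\begin{itemize}
\item[(a)] On the set of triples
  $(z,X,\sigma)\in\R^n\times\mathcal X\times[0,\infty)$ such that
  $\sigma>0$ or $z\in\mathcal C_\gamma(X)$, there is a continuous map
  $R_\gamma$ with $R_\gamma(z,X,\sigma)\in\mathcal C_\gamma(X)$ and
  $R_\gamma(z,X,0)=z$.
\item[(b)] Let $0<\theta<\delta$ and let $X\subset G$ be compact convex
  sets. If $X$ contains a translate of $(1-\theta)G$, then
  $\core_\delta G\subset\core_{\delta-\theta}X$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Michael's theorem~\cite{Mic} states the following. If a set-valued
map from a metric space to $\R^n$ is lower semicontinuous and has
nonempty closed convex values, then every continuous selection on a
closed subset extends to a continuous selection on the whole space. The
triples with $\sigma=0$ form a closed subset of our space. So it suffices
to prove that $\mathcal C_\gamma$ is lower semicontinuous.

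Let $X_j\to X$ and $\dim X=i$. We may assume that $\dim X_j=i'\ge i$ for
all $j$. Take $z\in\core_\delta X$ and $\gamma\mu_i<\delta'<\delta$, and
translate so that $z=0$. Then $-\delta X\subset(1-\delta)X$, so $0$ is in
the relative interior of $X$. Let $\Pi$ be the orthogonal projection onto
the span of $X$. We have
$(1-o(1))X\subset\Pi X_j\subset(1+o(1))X$, and hence
$0\in\core_{\delta'}\Pi X_j$ for large $j$.

Let $z_j$ be the centroid of $X_j\cap\ker\Pi$, a set of dimension $i'-i$.
Then $z_j\to0$. For each $x\in X_j$, there is $x'\in X_j$ with
$x'':=\delta'x+(1-\delta')x'\in\ker\Pi$. Moreover, $z_j$ is a convex
combination of points of $X_j$ in which $x''$ has weight $1/(i'-i+1)$.
Thus $z_j\in\core_{\delta'/(i'-i+1)}X_j$, and~\eqref{eq:mu} gives
$z_j\in\mathcal C_\gamma(X_j)$. Since the points $z$ considered are dense
in $\mathcal C_\gamma(X)$, this proves lower semicontinuity.

(b) Write the translate as $(1-\theta)G+\theta v$. Comparing support
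functions gives $v\in G$. Let $\delta_1:=\delta-\theta$,
$z\in\core_\delta G$ and $x\in X$. Since
$\delta_1+(1-\delta_1)\theta\le\delta$, we get
\[
  z\in\delta_1x+(1-\delta_1)\theta v+(1-\delta_1)(1-\theta)G
  \subset\delta_1x+(1-\delta_1)X.\qedhere
\]
\end{proof}

\subsection{A smooth selection with boundary limits}

For the rest of this section, let
\[
  \delta:=\frac{4^{-m-1}2^{-r}}{n+1},\qquad\kappa:=\frac\delta4,\qquad
  N:=n+m.
\]
For $p\in\inte K$, the norm $\|\cdot\|_p$ refers to $\varphi_K$. We will
use the following consequence of~\eqref{eq:EM}. Suppose that $p\in K$,
$q\in\inte K$ and $q\in sp+(1-s)K$ with $0<s<1$. Then $M_K(q)$ contains
both $s(p-q)$ and $sM_K(p)$. Therefore
\begin{equation}\label{eq:compare}
  \|p-q\|_q\le\frac{3N}s,\qquad\mbox{and}\qquad
  \|\cdot\|_q\le\frac{3N}s\|\cdot\|_p\quad\mbox{if }p\in\inte K.
\end{equation}

\begin{proposition}\label{prop:section}
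There is a $C^\infty$ map $\zeta(y)=(z(y),y)$ from $\inte U$ to $\inte K$
with the following properties.
\begin{itemize}
\item[(a)] $\zeta(y)\in\frac\delta2p+(1-\frac\delta2)K$ for every
  $p\in S(y)\times\{y\}$.
\item[(b)] $\|D^l\zeta(y)[v,\dots,v]\|_{\zeta(y)}\le
  c_m\delta^{-5}\|v\|_y^l$ for $l=1,2,3$.
\item[(c)] If $y^*\in\partial U$ and $\dim S(y^*)\le r$, then $z(y^*+te)$
  converges as $t\downarrow0$.
\end{itemize}
\end{proposition}

\begin{proof}
Take $\Sigma$ from Proposition~\ref{prop:field} with $L=16$. After
multiplying it by a constant, we have
\[
  \Sigma(y)^{1/2}\ball^m\subset M(y)\subset
  \tfrac18\Lambda\,\Sigma(y)^{1/2}\ball^m
\]
for some $\Lambda$ that depends only on $m$. Let
$\sigma_1(y)\ge\dots\ge\sigma_m(y)$ be the eigenvalues of
$\Sigma(y)^{1/2}$. Put $\sigma_0:=1$, $\sigma_{m+1}:=0$, $z_{-1}:=0$ and
$\gamma_i:=4^{-i-1}$. For $y\in\inte U$ and $i=0,\dots,m$, define
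\[
  S_i(y):=S\big(y+\Lambda\sigma_{i+1}(y)e\big),\qquad
  z_i(y):=R_{\gamma_i}\big(z_{i-1}(y),S_i(y),\sigma_i(y)\big).
\]
The sets $S_i(y)$ have dimension $n$ and decrease to $S_m(y)=S(y)$. The
map $z_m$ is continuous, and $z_m(y)\in\core_\delta S(y)$. We set
\[
  z(y):=\int z_m\big(y+\kappa\Sigma(y)^{1/2}\xi\big)\rho_m(\xi)\,d\xi.
\]
With $\zeta_m(y'):=(z_m(y'),y')$ and the kernel $w$ of $\Sigma$, this
reads $\zeta(y)=\int\zeta_m(y')w(y,y')\,dy'$. In particular, $\zeta$ is
$C^\infty$.

(a) Say that a point of $K$ lies \emph{over} its $y$-component. Let $p$
lie over $y$ and let $y'\in y+\kappa M(y)$. Choose $p'\in K$ over
$2y'-y\in U$. Then $(p+p')/2$ lies over $y'$, so
\[
  \zeta_m(y')\in\tfrac\delta2(p+p')+(1-\delta)K\subset
  \tfrac\delta2p+(1-\tfrac\delta2)K.
\]
Averaging over $y'$ gives (a). Taking $p\in\inte K$ shows that
$\zeta(y)\in\inte K$.

(b) For the same $y'$, apply (a) to the midpoint of $\zeta_m(y')$ and a
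point over $2y-y'$. By~\eqref{eq:compare} with $s=\delta/4$, we get
$\|\zeta_m(y')-\zeta(y)\|_{\zeta(y)}\le12N/\delta$. The derivatives of
$w$ in $y$ have integral zero, so
\[
  D^l\zeta(y)=\int\big(\zeta_m(y')-\zeta(y)\big)D_y^lw(y,y')\,dy'.
\]
Now use~\eqref{eq:kernel} and $N\le m/\delta$.

(c) Put $y_t:=y^*+te$ and $d:=d(y^*)\le m-1$. We have
$M(y^*)\subset M(y_t)$ and $N_\ell(y^*)+te\subset N_\ell(y_t)$. So
$y_t\app_1y^*$ along every sequence $t\downarrow0$, and
$\Sigma(y_t)\to\Sigma(y^*)$. Fix $\xi\in\ball^m$. Then
\[
  \eta_t:=y_t+\kappa\Sigma(y_t)^{1/2}\xi\ \longrightarrow\
  \eta:=y^*+\kappa\Sigma(y^*)^{1/2}\xi\in y^*+\kappa M(y^*).
\]
By dominated convergence, it suffices to show that $z_m(\eta_t)$
converges. Lemma~\ref{lem:app}(b) gives
$\Sigma(\eta_t)\to\Sigma(\eta)$, a matrix of rank $d$. Hence
$\sigma_i(\eta_t)$ has a positive limit for $i\le d$ and tends to zero
for $i>d$.

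Let $G:=S(\eta)$. We have $\eta_t\in(1-\kappa)y_t+\kappa U$ and
$y^*\in(\eta+\kappa U)/(1+\kappa)$. By~\eqref{eq:S}, $S(y^*)$ contains a
translate of $G/(1+\kappa)$, so $\dim G\le r$. Using also
$S(y^*)\subset S(y_t)$, we find that
\begin{equation}\label{eq:full}
  S(\eta_t)\mbox{ contains a translate of }(1-\theta)G,\qquad
  \theta:=\frac{2\kappa}{1+\kappa}\le\frac\delta2.
\end{equation}
We now follow the recursion through three ranges of $i$.

\emph{The indices $i<d$.} The point
$\eta_t+\Lambda\sigma_{i+1}(\eta_t)e$ converges to an interior point of
$U$. So $S_i(\eta_t)$ converges in $\mathcal X$.

\emph{The index $i=d$.} We show that $S_d(\eta_t)\to G$. Write
$\eta_t-y^*=v_t+v_t'$, where $v_t$ lies in the span $V$ of $M(y^*)$ and
$v_t'\perp V$. Then $v_t'\to0$, and $v_t\in M(y^*)$ for small $t$. Since
$te\in M(y_t)$, we have $\eta_t-y^*\in2M(y_t)$. Therefore
$v_t'\in3M(y_t)\subset4M(\eta_t)$. Also,
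$M(\eta_t)\supset\frac34M(y^*)$. Thus, if $t$ is small and $v_t'\ne0$,
the set $M(\eta_t)$ contains a centered $(d+1)$-dimensional disc of
radius $|v_t'|/8$. It follows that
$|v_t'|\le\Lambda\sigma_{d+1}(\eta_t)$, and so
\[
  S(y^*+v_t)\subset S_d(\eta_t).
\]
The left side tends to $G$, because $y^*+v_t\to\eta$ within one
relatively open face. Since $S$ has closed graph, we also have
$\ex(S_d(\eta_t),G)\to0$. Hence $S_d(\eta_t)\to G$.

By continuity of $R_{\gamma_0},\dots,R_{\gamma_d}$, it follows that
$z_d(\eta_t)$ converges to some $\bar z\in\mathcal C_{\gamma_d}(G)$.

\emph{The indices $i>d$.} Assume that $z_{i-1}(\eta_t)\to\bar z$. We have
$S(\eta_t)\subset S_i(\eta_t)\subset S_d(\eta_t)$. By~\eqref{eq:full},
every subsequential limit $X$ of $S_i(\eta_t)$ lies in $G$ and contains a
translate of $(1-\theta)G$. In particular, $\dim X=\dim G$. Since
$\theta\le\frac12\gamma_d\mu_{\dim G}$ and $\gamma_i<\frac12\gamma_d$,
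Lemma~\ref{lem:core}(b) gives $\bar z\in\mathcal C_{\gamma_i}(X)$. Along
the subsequence, $z_i(\eta_t)\to R_{\gamma_i}(\bar z,X,0)=\bar z$. This
limit does not depend on $X$, so $z_i(\eta_t)\to\bar z$. By induction,
$z_m(\eta_t)\to\bar z$.
\end{proof}

\subsection{The barrier and the convergence of MBM}

We can now state and prove the main result.

\begin{theorem}\label{thm:main}
Consider the convex problem~\eqref{eq:prob}, with $D$ compact and a
Slater point, and let $r\in\{0,\dots,n\}$. There is a $C^\infty$
$\nu$-self-concordant barrier $\hat B$ for $K$, with
\[
  \nu\le c_m(n2^r)^c,
\]
that has the following property. For every $\omega\in\R^m$ with
$\dim S(y_\omega)\le r$ and every sequence $\tau_k\downarrow0$, the
iterates of MBM with $\Phi_\omega$ and $B=\hat Be$ converge to a point
$(x_\omega,y_\omega)$ which does not depend on $\{\tau_k\}$, and
$x_\omega$ is weak Pareto optimal.

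In particular, for $r=n$ the method converges for every $\omega$, and
every Pareto optimal value $y^*$ equals $f(x_\omega)$ with $\omega=-y^*$.
\end{theorem}

\begin{proof}
Take $\zeta$ from Proposition~\ref{prop:section}. For
$p=(x,y)\in\inte K$, put
\[
  \psi(p):=D\varphi_K(\zeta(y))[p-\zeta(y)].
\]
Fix $p$ and a direction $h=(h_x,v)$, and let $\alpha:=\|h\|_p$ and
$\beta:=\|v\|_y$. Along the line $p+sh$, the function $\psi$ is the
linear form $D\varphi_K(\zeta(y+sv))$ applied to the vector
$p+sh-\zeta(y+sv)$. We estimate both at $s=0$ in the norm
$\|\cdot\|_{\zeta(y)}$ and its dual, up to factors $c_m\delta^{-c}$.

By~\eqref{eq:high} and Proposition~\ref{prop:section}(b), the form and
its first three derivatives are bounded by $1$, $\beta$, $\beta^2$ and
$\beta^3$. By~\eqref{eq:compare} and
Proposition~\ref{prop:section}(a,b), the vector and its first three
derivatives are bounded by $1$, $\alpha+\beta$, $\beta^2$ and $\beta^3$.
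Leibniz's rule gives a number $1\le\Theta\le c_m\delta^{-c}$, independent
of $p$ and $h$, with
\[
  |\psi(p)|\le\Theta,\qquad
  |D^l\psi(p)[h,\dots,h]|\le\Theta\beta^{l-1}(\alpha+\beta)
  \quad(l=1,2,3).
\]

Define
\[
  B_0(p):=\varphi_K(p)-\psi(p)+3\Theta^2\varphi_U(y),\qquad
  H:=(\alpha^2+3\Theta^2\beta^2)^{1/2}.
\]
Then
\begin{align*}
  D^2B_0(p)[h,h]&\ge H^2-\Theta\beta(\alpha+\beta)\ge H^2/2,\\
  |D^3B_0(p)[h,h,h]|&\le2\alpha^3+6\Theta^2\beta^3
    +\Theta\beta^2(\alpha+\beta)\le6H^3,\\
  |DB_0(p)[h]|&\le(\sqrt N+3\Theta^2\sqrt m+2\Theta)H.
\end{align*}
Moreover, $B_0$ tends to $+\infty$ at $\partial K$, since $\psi$ is
bounded and $\varphi_U$ is bounded below on bounded sets. Hence
$\hat B:=72B_0$ is a self-concordant barrier with parameter
\[
  \nu=144(\sqrt N+3\Theta^2\sqrt m+2\Theta)^2\le c_m(n2^r)^c.
\]

The partial gradient
$\nabla_xB_0(x,y)=\nabla_x\varphi_K(x,y)-\nabla_x\varphi_K(\zeta(y))$
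vanishes at $x=z(y)$. So $z(y)$ is the unique minimizer of
$\hat B(\cdot,y)$. By Lemma~\ref{lem:line},
$x(\tau)=z(y_\omega+t(\tau)e)$ with $t(\tau)\to0$. This converges by
Proposition~\ref{prop:section}(c), and the limit lies in $S(y_\omega)$
because $K$ is closed. The remaining assertions are the properties of
$S(y_\omega)$ noted in Section~\ref{sec:met}.
\end{proof}

\section{An instance that requires an exponential parameter}
\label{sec:low}

We now show that the dependence on $r$ must be exponential. The instance
has two linear objectives, and its frontier is an arc of a parabola. A
\emph{portion} of a set $C\subset\R$ is a nonempty intersection of $C$
with an open interval. A portion of a perfect compact set is an
uncountable Baire space in which countable sets are meager.

\begin{example}\label{ex:tree}
Fix $r\ge1$ and let $e_1,\dots,e_r$ be the coordinate vectors of $\R^r$.
We build a tree of height $r$. A node at level $l$ is a triple
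$(C,\Delta,\varepsilon)$, where $C\subset[0,\frac12]$ is nonempty,
compact and perfect, $\Delta$ is an $l$-simplex in
$\R^l\times\{0\}\subset\R^r$, and $\varepsilon>0$. The root is
$([0,\frac12],\{0\},1)$.

Given a node at level $l<r$, list all pairs $(I_j,v_j)$, $j\ge1$, where
$I_j$ is an open interval with rational endpoints that meets $C$, and
$v_j$ is a vertex of $\Delta$. Choose successively pairwise disjoint
nonempty perfect compact sets $C_j\subset C\cap I_j$, each nowhere dense
in $C$. The children of the node are
\[
  \Big(C_j,\ \conv\big(\Delta\cup\{v_j+\tfrac\varepsilon je_{l+1}\}\big),\
  \tfrac\varepsilon j\Big),\qquad j\ge1.
\]
We say that the $j$-th child \emph{splits} the vertex $v_j$.

Let $W$ be the union of the sets $C\times\Delta$ over all nodes. The part
of $W$ contributed by the $j$-th child of a node and its descendants lies
within distance $r\varepsilon/j$ of $C\times\Delta$. By downward
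induction on the level, $W$ is compact. Put $n:=r+2$ and
\[
  y_s:=(s,(1-s)^2),\qquad D:=\conv\{(y_s,u):(s,u)\in W\},\qquad
  f(x):=(x_1,x_2)^\top.
\]
The set $D$ is compact with nonempty interior, so it has the form
required in~\eqref{eq:prob}, with $g$ a gauge minus one.

Since the parabola is strictly convex, each $y_s$ is a Pareto optimal
value and $S(y_s)=\{y_s\}\times\Delta_s$. Here $\Delta_s$ is the simplex
of the deepest node whose set $C$ contains $s$. In particular,
$\dim S(y_s)\le r$. Write $\lambda(\alpha):=(\alpha,1-\alpha)^\top$ for
$\alpha\in[0,1]$. If $0<s<\frac12$, then $y_s$ minimizes
$\inner{\lambda(\alpha)}{\cdot}$ on $f(D)$ only for
$\alpha=\alpha_s:=2(1-s)/(3-2s)$, and it is then the only minimizer. The
map $s\mapsto\alpha_s$ is strictly decreasing.
\end{example}

Fix $\nu$-self-concordant barriers $B_1,B_2$ for the set $K$ of this
instance. In this section, all trajectories come from convex auxiliary
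functions. We write $u(p)$ for the last $r$ coordinates of the
$x$-component of $p$. A trajectory \emph{aims at} $s\in(0,\frac12)$ if
$f(x(\tau))\to y_s$. We call it \emph{convergent} if $x(\tau)$ converges
as $\tau\downarrow0$.

For $\alpha\in(0,1)$ and $\tau>0$, let $P(\alpha,\tau)$ be the unique
minimizer of $\inner{\lambda(\alpha)}{y+\tau B(x,y)}$ on $\inte K$. There
is no minimizer for $\alpha\in\{0,1\}$, since the barriers decrease along
recession directions. By (B2), the $y$-component of $P(\alpha,\tau)$
satisfies
\begin{equation}\label{eq:gap}
  \inner{\lambda(\alpha)}{y}\le
  \min_{x\in D}\inner{\lambda(\alpha)}{f(x)}+\nu\tau.
\end{equation}

\begin{lemma}\label{lem:sep}
Let $C'$ be a portion of a perfect compact subset of $[0,\frac12]$, and
let $Z_1,Z_2\subset\R^r$ be closed. Suppose that, for all but countably
many $s\in C'$, there are an index $i$ and a trajectory aiming at $s$
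with $u(p(\tau))\in Z_i$ for all small $\tau$. Then there are an index
$i$ and a portion $C''\subset C'$ such that, for all but countably many
$s\in C''$, every convergent trajectory aiming at $s$ has
$\lim u(p(\tau))\in Z_i$.
\end{lemma}

\begin{proof}
We first represent a trajectory in the $(\alpha,\tau)$-plane. The
function $\Phi(y+\tau B(x,y))$ is jointly continuous and strictly convex
in $(x,y)$, so its minimizer $p(\tau)$ is continuous in $\tau$. For the
same reason, $P$ is continuous. The point $p(\tau)$ is weak Pareto
optimal for the convex map $y+\tau B$. By separation, the set
\[
  \Gamma(\tau):=\{\alpha\in[0,1]:
  \nabla\inner{\lambda(\alpha)}{y+\tau B}=0\mbox{ at }p(\tau)\}
\]
is nonempty. It is a compact subinterval of $(0,1)$, and
$P(\alpha,\tau)=p(\tau)$ for $\alpha\in\Gamma(\tau)$. The map $\Gamma$
has closed graph. Hence its graph over any interval is connected, and the
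sets $\{\alpha<\min\Gamma(\tau)\}$ and $\{\alpha>\max\Gamma(\tau)\}$ are
open. We call these sets the two sides of the trajectory. If the
trajectory aims at $s$, then~\eqref{eq:gap} and $f(x(\tau))\le y(\tau)$
show that $\Gamma(\tau)\to\{\alpha_s\}$.

By Baire's theorem, there are $i$, $\tau_0>0$ and a set $J\subset C'$
that is dense in a portion $C''$, such that each $s\in J$ has a
trajectory aiming at $s$ with $u(p(\tau))\in Z_i$ on $(0,\tau_0)$. The
open set
\[
  \Omega:=\{(\alpha,\tau)\in(0,1)\times(0,\tau_0):
  u(P(\alpha,\tau))\notin Z_i\}
\]
has countably many components. Call $s\in C''$ exceptional if some
convergent trajectory aiming at $s$ has $\lim u(p(\tau))\notin Z_i$. For
small $\tau$, the graph of its map $\Gamma$ lies in one component of
$\Omega$. Assign this component to $s$.

Suppose that three exceptional points $s_1<s_2<s_3$ receive the same
component. As $J$ is dense in $C''$, there is $s\in J\cap(s_1,s_3)$. The
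graph belonging to its trajectory misses $\Omega$, so the component lies
on one side of that trajectory. But $\alpha_{s_3}<\alpha_s<\alpha_{s_1}$,
so for small $\tau$ the graphs belonging to $s_1$ and $s_3$ lie on
opposite sides. This is a contradiction. Hence there are only countably
many exceptional points.
\end{proof}

\begin{theorem}\label{thm:lower}
Consider Example~\ref{ex:tree}, and suppose that $(1+\sqrt\nu)^2<2^r$.
\begin{itemize}
\item[(a)] Let $B_1,B_2$ be any $\nu$-self-concordant barriers for $K$.
  There are uncountably many Pareto optimal values $y^*$ for which no
  convex auxiliary function has a trajectory with $x(\tau)\to\bar x$ and
  $f(\bar x)=y^*$.
\item[(b)] Let $m\ge2$, append $m-2$ zero objectives to $f$, and let
  $\hat B$ be any $\nu$-self-concordant barrier for the resulting set
  $K$. With $B=\hat Be$, there are uncountably many Pareto optimal values
  $y^*$ for which the trajectory of $\Phi_{-y^*}$ does not converge.
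\end{itemize}
\end{theorem}

\begin{proof}
Let $\delta_\nu:=(1+\sqrt\nu)^{-2}$, and choose $\varepsilon>0$ with
$2^{-r}+3\varepsilon<\delta_\nu$. For a vertex $v$ of the simplex
$\Delta$ of a node at level $l$, let $\beta_v^\Delta(u)$ be the
barycentric coordinate at $v$ of the projection of $u$ onto
$\R^l\times\{0\}$.

(a) Suppose the assertion is false. Then all but countably many $s$ have
a convergent trajectory aiming at $s$. Choose one, and let $\bar u(s)$ be
the limit of its $u$-component. We claim that, for $l=0,\dots,r$, there
are a node at level $l$ with set $C$ and simplex $\Delta$, a vertex $v$
of $\Delta$, and a portion $C'$ of $C$, such that
\begin{equation}\label{eq:half}
  \beta_v^\Delta(\bar u(s))\le2^{-l}+2\varepsilon
  \quad\mbox{for all but countably many }s\in C'.
\end{equation}

This holds at the root. Suppose that it holds at level $l<r$. Choose a
child that splits $v$ and whose set $C_+$ lies in $C'$. Let $\Delta_+$ be
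its simplex and $v'$ its new vertex. Then
$\beta_v^\Delta=\beta_v^{\Delta_+}+\beta_{v'}^{\Delta_+}$, as one checks
at the vertices of $\Delta_+$. For all but countably many $s\in C_+$, one
of the two summands is at most $2^{-l-1}+\varepsilon$ at $\bar u(s)$. So
the $u$-component of the chosen trajectory eventually stays in one of the
half-spaces
\[
  \{\beta_v^{\Delta_+}\le2^{-l-1}+2\varepsilon\},\qquad
  \{\beta_{v'}^{\Delta_+}\le2^{-l-1}+2\varepsilon\}.
\]
Lemma~\ref{lem:sep} gives~\eqref{eq:half} at level $l+1$, which proves
the claim.

Now take $l=r$ and $s\in C'\cap(0,\frac12)$, so that $\Delta_s=\Delta$.
By~\eqref{eq:gap}, the trajectory $p=P(\alpha_s,\tau)$ aims at $s$. Let
$q\in K$ be the point over $y_s$ with $u(q)=v$. It minimizes
$\inner{\lambda(\alpha_s)}{y}$ on $K$. Stationarity at $p$ then gives
$DB_i(p)[q-p]\ge0$ for some $i$. By (B3) and (B1),
\begin{equation}\label{eq:deep}
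  q':=p-\frac{q-p}{\nu+2\sqrt\nu}\in K,\qquad
  p=\delta_\nu q+(1-\delta_\nu)q'.
\end{equation}
By~\eqref{eq:gap}, the weighted objective at $q'$ tends to its minimum as
$\tau\downarrow0$. So $\operatorname{dist}(u(q'),\Delta)\to0$, and
$\liminf\beta_v^\Delta(u(p))\ge\delta_\nu$. Apply Lemma~\ref{lem:sep}
with $Z_1=Z_2=\{\beta_v^\Delta\ge\delta_\nu-\varepsilon\}$. We find
uncountably many $s\in C'$ with
$\beta_v^\Delta(\bar u(s))\ge\delta_\nu-\varepsilon$. This
contradicts~\eqref{eq:half}.

(b) Repeat the argument using only the trajectories $p_s(\tau)$ of
$\Phi_\omega$ with $\omega=-(y_s,0,\dots,0)$. For fixed $\tau$, the point
$p_s(\tau)$ is continuous in $s$. So the set of $s$ with
$u(p_s(\tau))\in Z_i$ for all $\tau<\tau_0$ is closed. For these
trajectories, the conclusion of Lemma~\ref{lem:sep} therefore follows
directly from Baire's theorem. In the last step, \eqref{eq:line} gives
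$D\hat B(p)[q-p]>0$, so~\eqref{eq:deep} holds. The $y$-component of $q'$
tends to $(y_s,0,\dots,0)$, so again
$\operatorname{dist}(u(q'),\Delta)\to0$, and we reach the same
contradiction.
\end{proof}

Since $r=n-2$ in the example, Theorems~\ref{thm:main}
and~\ref{thm:lower}(b) together show the following. For each fixed
$m\ge2$, the smallest parameter of a barrier $\hat B$ that makes the
trajectories of all the functions $\Phi_\omega$ converge is
$2^{\Theta(n)}$ in the worst case.

\section{Final remarks}
\label{sec:final}

For convex problems with a compact feasible set and a Slater point, in
epigraph form, we have answered the question of~\cite{FGR} on generating
the whole frontier. The family $\{\Phi_\omega\}$ always does so, with
full convergence and a single self-concordant barrier. For two
objectives, no other family of convex auxiliary functions avoids the
exponential parameter.

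The results have several limits. The barrier depends on the problem and
relies on a selection theorem, and we have no efficient way to evaluate
it. The exponent $c$ has not been optimized. The convergence proof uses
the fact that $y(\tau)$ moves along a line, so it says nothing about
weighted sums. The lower bound concerns convergence as $\tau\downarrow0$,
that is, for all parameter sequences, and not along a specially chosen
one. Nonconvex problems and variable orders are not treated here.

\end{document}
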